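# THE METHOD OF SUBSPACE CORRECTIONS AND THE LIMITS OF OVERRELAXATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Successive subspace correction and alternating projection are two descriptions of one iteration, in which the error is projected away from one subspace at a time (Xu and Zikatanov [19]). Overrelaxation speeds this iteration up by multiplying each correction by a parameter $\omega$, which needs no storage and almost no extra work. Consider a symmetric positive definite (SPD) matrix whose unknowns can be divided into two colors with no coupling inside a color. Young [21] proved that, with the best $\omega$, a sweep through the two colors has spectral radius

$$
\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2, \tag{1.1}
$$

where $\kappa$ is the condition number after diagonal scaling. The $O(\kappa)$ sweeps of the Gauss–Seidel method are thus replaced by $O(\sqrt\kappa)$ sweeps. In this paper we ask whether this gain is available for every sparse SPD matrix when the order and the sizes of all corrections may be designed freely. The answer is no if each correction must be nonexpansive, and yes, in exact arithmetic, if it need not be.

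Let $A$ be an SPD matrix of order $n$, and let $P_i$ be the $A$-orthogonal projection onto the $i$th coordinate axis. A sequence of $N$ point relaxations with real parameters has the error operator

$$
E=(I-\omega_NP_{i_N})\cdots(I-\omega_1P_{i_1}). \tag{1.2}
$$

Our first main result (Theorem 4.5) gives, for every $\kappa\ge7$, a matrix with condition number $\kappa$, three colors and five nonzero entries per row, such that the spectral radius satisfies

$$
\rho(E)\ \ge\ 1-C\,\frac{\log^2\kappa}{\kappa}\,\frac Nn
\qquad\text{whenever all }\omega_k\in[0,2]. \tag{1.3}
$$

Here and below $C$ and $c$ denote positive absolute constants. The indices are arbitrary, repetitions are allowed, and the parameter may change at every step. On this matrix, therefore, no such method improves the guaranteed rate of plain Gauss–Seidel iteration by more than a factor $C\log^2\kappa$.

Our second main result (Theorem 5.2) shows that the obstruction is the interval $[0,2]$. For every SPD matrix with at most $\Delta\geq 1$ off-diagonal nonzero entries per row, and every $\varepsilon\in(0,1/2]$, there are indices and positive parameters such that

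$$
\|E\|_A\le\varepsilon,\qquad \frac Nn\le C\Delta\sqrt\kappa\,\log\frac{\Delta\kappa}{\varepsilon}. \tag{1.4}
$$

For bounded $\Delta$, relaxation alone thus attains the classical bound for Chebyshev iteration up to a logarithm, without any auxiliary vector.

We also prove a lower bound without logarithms for three or more subspaces of a Hilbert space (Theorem 3.1). It again concerns parameters in $[0,2]$, and it covers orders and parameters chosen with knowledge of the solution.

The two main results have the following limits. In (1.3) the indices and parameters may depend on $A$ in any way, but the estimate concerns linear iterations, so it does not cover rules that depend on the current residual. The order of the matrix in (1.3) is at least exponential in $\kappa$. The parameters in (1.4) come from a limiting argument and may be extremely large, and no numerical stability is claimed.

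Section 2 fixes the notation and discusses earlier work. Section 3 treats alternating projections in Hilbert space. The bound (1.3) is proved in §4 and the bound (1.4) in §5. Section 6 draws consequences for the worst-case cost of relaxation, for the Kaczmarz method and for Gaussian sampling.

## 2. SOR: Subspace corrections with relaxation

Let $V$ be a real Hilbert space with inner product $a(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $V_1,\dots,V_J$ be closed subspaces with sum $V$, and let $P_i$ be the orthogonal projection onto $V_i$. Given $f\in V^*$, we seek $u\in V$ with $a(u,v)=f(v)$ for all $v\in V$.

**2.1. Schedules.** A *schedule* of length $N$ is a sequence of pairs $(i_k,\omega_k)$, $k=1,\dots,N$, with $1\le i_k\le J$ and $\omega_k\in\mathbb R$.

**Algorithm 2.1** (SOR). Choose $u^0\in V$.

> **for** $k=1:N$
>
> $\quad$ find $e_k\in V_{i_k}$ with $a(e_k,v)=f(v)-a(u^{k-1},v)$ for all $v\in V_{i_k}$
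>
> $\quad u^k=u^{k-1}+\omega_ke_k$
>
> **endfor**

Then $u-u^N=E(u-u^0)$, with $E$ as in (1.2). For nonzero subspaces, all factors of $E$ are nonexpansive exactly when

$$
(\mathbf A)\qquad 0\le\omega_k\le2,\qquad k=1,\dots,N .
$$

We write $R_i=I-2P_i$. This reflection is an isometry, and $R_i^2=I$. Since

$$
I-\omega P_i=\Big(1-\frac\omega2\Big)I+\frac\omega2R_i, \tag{2.1}
$$

assumption $(\mathbf A)$ makes $E$ a convex combination of products of at most $N$ reflections. Both of our lower bounds come from a linear functional that is bounded below on all such products.

**2.2. Point relaxation.** Let $V=\mathbb R^n$ and $a(u,v)=v^TAu$, with $A$ SPD. Let $V_i$ be spanned by the unit coordinate vector $\delta_i$, so that

$$
P_i=A_{ii}^{-1}\delta_i\delta_i^TA .
$$

We write $\kappa$ for the ratio of the extreme eigenvalues of $(\operatorname{diag}A)^{-1}A$, and $\Delta\ge1$ for a bound on the number of off-diagonal nonzero entries in a row. The energy norm is $\|\cdot\|_A$ and the Euclidean norm is $|\cdot|$. The spectral, Frobenius and nuclear norms of a matrix are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

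On a one-dimensional subspace, every subspace solver in the sense of [19] has the form $\omega P_i$, and the hypotheses (A1), (A2) of that paper say that $0<\omega<2$. So $(\mathbf A)$ includes all solvers admitted there for this decomposition.

For exact solvers, [19, Corollary 4.3] states that

$$
\|(I-P_J)\cdots(I-P_1)\|^2=1-\frac1{1+c_0},\qquad
c_0=\sup_{\|v\|=1}\ \inf_{\sum v_i=v}\ \sum_i\Big\|P_i\sum_{j>i}v_j\Big\|^2, \tag{2.2}
$$

where $v_i\in V_i$. This gives the standard estimate against which we measure other schedules.

**Lemma 2.2.** *A Gauss–Seidel sweep, in any order, satisfies $\|E\|_A^2\le1-(1+\Delta\kappa)^{-1}$.*

*Proof.* Scale $A$ to have unit diagonal. Then $\sum_jA_{ij}^2=(A^2)_{ii}\le\lambda_{\max}(A)$, and the Cauchy–Schwarz inequality gives

$$
\sum_i\Big(\sum_{j>i}A_{ij}x_j\Big)^2\le\lambda_{\max}(A)\,\Delta\,|x|^2\le\Delta\kappa\,\|x\|_A^2 .
$$

Hence $c_0\le\Delta\kappa$. $\square$

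**2.3. Earlier work.** Kahan [10] showed that a gain of the same order as in (1.1) persists for Stieltjes matrices, and Varga extended Young's theory to $p$-cyclic matrices; see [18]. For two subspaces, the optimal relaxation of alternating projections was determined by Fält and Giselsson [6].

For general matrices, worst-case estimates for cyclic orders are given by Oswald [14], Sun and Ye [17], and Yu and Diakonikolas [22]. Random and greedy orders are analyzed by Griebel and Oswald [8] and by Oswald and Zhou [15]. These works study particular ordering rules. I do not know of an earlier lower bound that excludes the square-root gain simultaneously for all orders and all parameter sequences satisfying $(\mathbf A)$.

The square-root gain is classical for other types of iteration. Chebyshev semi-iteration [7] and accelerated coordinate descent [13] keep additional vectors. Richardson's method with long steps [20], and its recent counterparts in convex optimization [2], compute all corrections from one residual. In Algorithm 2.1 each correction overwrites the iterate from which the next residual is formed. The factors of $E$ then do not commute, and those polynomial arguments do not apply directly.

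## 3. MAP: Relaxed alternating projections for three or more subspaces

The factor $I-\omega P_i$ is the relaxed projection onto $V_i^\perp$. Suppose that

$$
T=\sum_{i=1}^JP_i\ \ge\ \lambda I,\qquad\lambda>0. \tag{3.1}
$$

For every $v$ there is then an $i$ with $\|P_iv\|^2\ge(\lambda/J)\|v\|^2$. Greedy selection with $\omega_k=1$ therefore gives, as in [8],

$$
\|Ev\|\le(1-\lambda/J)^{N/2}\|v\|. \tag{3.2}
$$

For $J=2$, overrelaxation replaces the rate $\lambda$ by a rate of order $\sqrt\lambda$ [6]. For $J\ge3$ we show that, under $(\mathbf A)$, the rate in (3.2) is the best possible up to an absolute factor.

**Theorem 3.1.** *Let $J\ge3$ and $0<\lambda\le1/12$. There are closed subspaces $V_1,\dots,V_J$ of real $\ell^2$ satisfying (3.1), and a unit vector $v$, such that every schedule satisfying $(\mathbf A)$ has*

$$
\|Ev\|\ \ge\ a(Ev,v)\ \ge\ (1-10\lambda/J)^N .
$$

*Proof.* Take the infinite $J$-regular tree with a root $o$. Color its edges $1,\dots,J$ so that each vertex meets every color once, and let $V$ be $\ell^2$ of the vertex set. Put $\sigma=\sqrt{5\lambda/J}$ and $\gamma=\sqrt{1-\sigma^2}$. To the edge joining a parent $x$ to a child $y$, attach the unit vector

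$$
(\delta_x-\delta_y)/\sqrt2\quad\text{if }x\ne o,\qquad\qquad \sigma\delta_o-\gamma\delta_y\quad\text{if }x=o .
$$

The vectors of color $i$ are orthonormal. Let $V_i$ be their closed span.

For $g\in V$, the number $a(Tg,g)$ is a sum over the edges. We bound its terms by

$$
\tfrac12(g_x-g_y)^2\ge\tfrac16g_x^2-\tfrac14g_y^2,\qquad
(\sigma g_o-\gamma g_y)^2\ge\tfrac15\sigma^2g_o^2-\tfrac14g_y^2 .
$$

After summation, $g_o^2$ has the coefficient $J\sigma^2/5=\lambda$. Every other $g_x^2$ has the coefficient $(J-1)/6-1/4\ge1/12$. This proves (3.1).

Put $v=\delta_o$ and $r=1-2\sigma^2\in(0,1)$. The reflection $R_i$ exchanges the ends of each edge of color $i$ that does not meet the root. Also $R_i\delta_o=r\delta_o+2\sigma\gamma\delta_y$, where $y$ is the neighbor of $o$ along color $i$.

Suppose that consecutive indices in $j_1,\dots,j_m$ are different. We claim that

$$
R_{j_m}\cdots R_{j_1}\delta_o=r^m\delta_o+g,
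$$

where $g$ is supported on vertices other than $o$ whose edge towards the root has color $j_m$. This follows by induction on $m$, because a reflection of another color moves each such vertex to one of its children.

An arbitrary product of $m$ reflections reduces, by $R_i^2=I$, to a product of this kind with at most $m$ factors. Hence $a(Uv,v)\ge r^m$ for every product $U$ of $m$ reflections. Expanding $E$ by (2.1), we obtain

$$
a(Ev,v)\ge\prod_{k=1}^N\Big(1-\frac{\omega_k}2+\frac{\omega_k}2r\Big)\ge r^N. \qquad\square
$$

*Remark.* The vector $v$ does not depend on the schedule, so the theorem covers adaptive rules of every kind. Applied to the powers of $E$, it also gives $\rho(E)\ge(1-10\lambda/J)^N$. The function $r^m$ of the reduced word length is the analogue, for a free product of groups of order two, of Haagerup's positive definite function [9]. Its realization by a change at the root of a tree follows Pytlik and Szwarc [16].

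## 4. A lower bound for products of nonexpansive point relaxations

In Theorem 3.1 all directions inside one subspace are relaxed together. Point relaxation allows far more freedom, since each unknown has its own parameters and work can be concentrated where it is most useful. We therefore replace the single test vector by a subspace of dimension proportional to $n$, and we estimate a trace on that subspace.

**4.1. The matrices.** Fix $\kappa\ge7$ and set

$$
\lambda=\frac3{\kappa-1}\le\frac12,\qquad \ell=\lceil\log_2(1/\lambda)\rceil,\qquad K=2^\ell\ge\frac1\lambda .
$$

Let $\mathcal G$ be a finite simple bipartite 3-regular graph with no cycle of length at most $K$. Finite 3-regular graphs of arbitrarily large girth exist by Erdős and Sachs [5], and passing to the bipartite double cover does not decrease the girth.

Number the edges $1,\dots,n$ and orient them. There are $2n/3$ vertices. Let $B$ be the incidence matrix: its column $b_i$ has the entry $1$ at the head of edge $i$, the entry $-1$ at its tail, and zeros elsewhere. Define

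$$
A=\tfrac12B^TB+\lambda I. \tag{4.1}
$$

This is a graph version of $-\operatorname{grad}\operatorname{div}+\lambda$, and it is nearly singular in the sense of [12].

The diagonal of $A$ is constant, and each row has four off-diagonal nonzero entries. By König's edge coloring theorem, the unknowns have three colors with no coupling inside a color. The space

$$
Z=\ker B,\qquad d=\dim Z\ge n/3,
$$

is the eigenspace of the least eigenvalue $\lambda$. Since $\mathcal G$ is bipartite and 3-regular, $\|B^TB\|_2=6$. The condition number of $A$ is therefore $(3+\lambda)/\lambda=\kappa$.

For a Euclidean orthonormal basis $z_1,\dots,z_d$ of $Z$, define the linear functional

$$
\mu(X)=\frac1d\sum_{j=1}^dz_j^TXz_j=\frac1d\sum_{j=1}^d\frac{a(Xz_j,z_j)}{a(z_j,z_j)}. \tag{4.2}
$$

It does not depend on the basis. The second equality holds because $Az_j=\lambda z_j$.

**4.2. Products of reflections.** Fix indices $i_1,\dots,i_N$ and let

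$$
U=R_{i_N}\cdots R_{i_1}.
$$

For a square matrix $X$, let $\tau(X)$ be its strictly lower triangular part plus half of its diagonal.

We record the sequence of indices in two ways. First, let $\Gamma$ be the $n\times N$ matrix with columns $\delta_{i_k}$. Its $i$th row $u_i^T$ is the indicator of the times at which edge $i$ is used.

Second, place a token $p$ at each vertex $p$, and at time $k$ exchange the tokens at the two ends of edge $i_k$. With $\beta_k=b_{i_k}$, this exchange is the permutation matrix $s_k=I-\beta_k\beta_k^T$. Put

$$
\pi_0=I,\qquad\pi_k=s_k\cdots s_1,\qquad\gamma_k=\pi_{k-1}^T\beta_k .
$$

Let $W$ have the columns $\gamma_k$, and denote its rows by $w_p^T$. The $k$th entry of $w_p$ is $\beta_k^T\pi_{k-1}\delta_p$. It equals $1$ if token $p$ crosses edge $i_k$ from head to tail at time $k$, equals $-1$ if it crosses in the other direction, and equals $0$ if it does not move. Each time $k$ belongs to the support of exactly one $u_i$ and of exactly two $w_p$.

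**Lemma 4.1.** *Let $M=\sum_i\tau(u_iu_i^T)$ and $H=2\sum_p\tau(w_pw_p^T)$. Then*

$$
I-U=\Gamma\,(H^{-1}+\lambda M)^{-1}\,\Gamma^TA. \tag{4.3}
$$

*Proof.* Apply the reflections in turn to a vector $e$, and let the $k$th one subtract $\xi_k\delta_{i_k}$. Then

$$
\tfrac12A_{i_ki_k}\xi_k+\sum_{l<k}A_{i_ki_l}\xi_l=(Ae)_{i_k}.
$$

This is the usual triangular form of SOR, and it gives $I-U=\Gamma\,\tau(\Gamma^TA\Gamma)^{-1}\Gamma^TA$. By (4.1),

$$
\tau(\Gamma^TA\Gamma)=\tfrac12\tau(\Gamma^TB^TB\Gamma)+\lambda M .
$$

Since $H=2\tau(W^TW)$, it remains to prove

$$
\tau(\Gamma^TB^TB\Gamma)\,\tau(W^TW)=I. \tag{4.4}
$$

Both factors are lower triangular with unit diagonal. For $k>l$, the $(k,l)$ entry of their product is

$$
\gamma_k^T\gamma_l+\sum_{l<j<k}(\beta_k^T\beta_j)(\gamma_j^T\gamma_l)+\beta_k^T\beta_l. \tag{4.5}
$$

From $\pi_j^T=\pi_{j-1}^T-\gamma_j\beta_j^T$ we get

$$
\gamma_k=\pi_l^T\beta_k-\sum_{l<j<k}(\beta_k^T\beta_j)\gamma_j .
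$$

Take the scalar product with $\gamma_l$ and use $\pi_l\gamma_l=s_l\beta_l=-\beta_l$. This shows that (4.5) vanishes. $\square$

By a *piece* of a vector in $\mathbb R^N$ we mean a vector with at most $K$ nonzero entries that is obtained from it by setting to zero all entries outside an interval of indices. The girth of $\mathcal G$ enters only through the next lemma.

**Lemma 4.2.** *If $x$ is a piece of some $u_i$ and $y$ is a piece of some $w_p$, then*

$$
(x^Ty)^2\le\#(\operatorname{supp}x\cap\operatorname{supp}y).
$$

*Proof.* The vector $y$ records at most $K$ consecutive moves of token $p$. The edges traversed in these moves contain no cycle, so they form a tree. Successive crossings of edge $i$ during these moves therefore have opposite directions. The number $x^Ty$ is the sum of the signs of those crossings that fall in an interval of time. It is thus $0$, $1$ or $-1$, and it is $0$ if the supports are disjoint. $\square$

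We next write $\tau(uu^T)$ in terms of pieces. We use the dyadic decomposition of a triangle that is familiar from the Rademacher–Menshov theorem and from estimates for triangular truncation; compare [11, 14]. It is applied separately to each edge and each token. In this way the logarithm involves $K$ and not $N$, which is essential because $n$ is exponentially large.

**Lemma 4.3.** *Let $u\in\mathbb R^N$ have $m$ nonzero entries. Then $\tau(uu^T)=FG^T+Q$, where*

1. *$Q$ is strictly lower triangular and $\operatorname{rank}Q\le m/K$;*
2. *every column of $F$ and of $G$ is a piece of $u$ multiplied by $1$ or $1/2$;*
3. *every row of $F$ and of $G$ has at most $\ell+1$ nonzero entries.*

*Proof.* We may assume $m\ge1$. Divide the support of $u$ into $\lceil m/K\rceil$ consecutive groups of at most $K$ indices, and let $u^{(1)},u^{(2)},\dots$ be the corresponding pieces. The entries that join different groups form the matrix

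$$
Q=\sum_{j\ge2}u^{(j)}\Big(\sum_{j'<j}u^{(j')}\Big)^T,
$$

whose rank is at most $\lceil m/K\rceil-1\le m/K$.

Within one group, number the indices consecutively from $1$. For each dyadic subinterval $D$ of $\{1,\dots,2^\ell\}$ of length at least two, let $u_D^-$ and $u_D^+$ be the pieces of $u$ on its lower and upper halves. Two distinct indices lie in opposite halves of exactly one such $D$. The contribution of the group to $\tau(uu^T)$ is therefore

$$
\sum_Du_D^+(u_D^-)^T+\sum_k\tfrac12\big(u(k)\delta_k\big)\big(u(k)\delta_k\big)^T,
$$

where $k$ runs through the group. Take the left factors of all these terms as the columns of $F$, and the right factors as the columns of $G$. An index lies in one interval $D$ of each of the $\ell$ possible lengths and in one diagonal term, which proves (3). $\square$

The next lemma is the main step. Its proof shows that, apart from a correction of small rank, the inverse in (4.3) can be controlled by a Neumann series.

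**Lemma 4.4.** *Every product $U$ of $N$ reflections $R_i$ satisfies*

$$
\mu(U)\ge1-69\,\lambda(\ell+1)^2\,\frac Nn .
$$

*Proof.* Put

$$
Y=\lambda\,\Gamma(H^{-1}+\lambda M)^{-1}\Gamma^T .
$$

By (4.3), $(I-U)z=Yz$ for $z\in Z$. Since $U$ is an isometry in the energy norm,

$$
z^TYz=\lambda^{-1}a(z-Uz,z)\le2|z|^2,\qquad z\in Z. \tag{4.6}
$$

We shall split $Y$ into a matrix of small nuclear norm and a matrix of small rank. We use repeatedly that, for invertible $X$ and $X'$, the difference $X^{-1}-X'^{-1}=X^{-1}(X'-X)X'^{-1}$ has the same rank as $X-X'$.

Apply Lemma 4.3 to every $w_p$ and every $u_i$, and collect the columns. The supports of the $w_p$ have total size $2N$, and those of the $u_i$ have total size $N$. We obtain matrices

$$
H_0=2FG^T,\qquad M_0=F'G'^T,
$$

with

$$
\operatorname{rank}(H-H_0)\le2N/K,\qquad\operatorname{rank}(M-M_0)\le N/K .
$$

Up to factors $1/2$, the columns of $F$ and $G$ are pieces of the $w_p$, and those of $F'$ and $G'$ are pieces of the $u_i$. A row of $F$ or $G$ has at most $2(\ell+1)$ nonzero entries, and a row of $F'$ or $G'$ has at most $\ell+1$. The matrices $H_0$ and $M_0$ are lower triangular with diagonal entries $2$ and $1/2$, respectively. Hence $H_0$ and $H_0^{-1}+\lambda M_0$ are invertible.

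Let $\Gamma_0$ be obtained from $\Gamma$ by setting to zero every row with more than $K$ nonzero entries. There are at most $N/K$ such rows, and each remaining row is a piece of itself. The matrix

$$
\widetilde Y=\lambda\,\Gamma_0(H_0^{-1}+\lambda M_0)^{-1}\Gamma_0^T
$$

satisfies

$$
\operatorname{rank}(Y-\widetilde Y)\le\frac NK+\frac{3N}K+\frac NK\le5\lambda N. \tag{4.7}
$$

We have $(H_0^{-1}+\lambda M_0)^{-1}=(I+2\lambda FG^TM_0)^{-1}\,2FG^T$. Moving $F$ through the inverse gives

$$
\widetilde Y=2\lambda\,(\Gamma_0F)\,(I+X)^{-1}\,(\Gamma_0G)^T,\qquad X=2\lambda\,(G^TF')(G'^TF). \tag{4.8}
$$

Here $I+X$ is invertible because $\det(I+X)=\det(I+\lambda H_0M_0)\ne0$.

Each of the four products $\Gamma_0F$, $\Gamma_0G$, $G^TF'$, $G'^TF$ pairs pieces of the $u_i$ with pieces of the $w_p$. By Lemma 4.2, its squared Frobenius norm is at most the sum, over the times $k$, of the number of pairs of pieces whose supports both contain $k$. Thus

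$$
\|\Gamma_0F\|_F^2,\ \|\Gamma_0G\|_F^2\le2(\ell+1)N,\qquad
\|G^TF'\|_F^2,\ \|G'^TF\|_F^2\le2(\ell+1)^2N. \tag{4.9}
$$

The nuclear norm of a product is at most the product of the Frobenius norms of its two factors, so $\|X\|_*\le4\lambda(\ell+1)^2N$. Let $X_0$ be obtained from $X$ by removing the singular values larger than $1/2$. Then

$$
\|(I+X_0)^{-1}\|_2\le2,\qquad\operatorname{rank}(X-X_0)\le8\lambda(\ell+1)^2N .
$$

Define $Y_0$ by replacing $X$ with $X_0$ in the first formula of (4.8), and put $Y_1=Y-Y_0$. By (4.7) and (4.9),

$$
\|Y_0\|_*\le8\lambda(\ell+1)N,\qquad\operatorname{rank}Y_1\le\big(5+8(\ell+1)^2\big)\lambda N .
$$

Choose the orthonormal basis in (4.2) so that all but at most $\operatorname{rank}Y_1$ of its vectors lie in $\ker Y_1$. For those that do, the sum of $z_j^TYz_j=z_j^TY_0z_j$ is at most $\|Y_0\|_*$. For the others we use (4.6). Since $\ell\ge1$, this gives

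$$
d\,\big(1-\mu(U)\big)\le\big(8(\ell+1)+10+16(\ell+1)^2\big)\lambda N\le23(\ell+1)^2\lambda N .
$$

The lemma follows from $d\ge n/3$. $\square$

**4.3. Main result.** It remains to pass from reflections to general parameters, and from the trace to the spectral radius.

**Theorem 4.5.** *Let $\kappa\ge7$ and let $A$ be the matrix (4.1). Consider any schedule of $N\geq1$ point relaxations that satisfies $(\mathbf A)$, and put $\eta=69\lambda(\ell+1)^2N/n$. Then*

$$
\mu(E)\ge1-\eta\qquad\text{and}\qquad\rho(E)\ge1-12\eta. \tag{4.10}
$$

*In particular, for every induced matrix norm,*

$$
\|E\|\ \ge\ \rho(E)\ \ge\ 1-C\,\frac{\log^2\kappa}\kappa\,\frac Nn .
$$

*Proof.* By (2.1), $E$ is a convex combination of products of at most $N$ reflections. Lemma 4.4 gives $\mu(E)\ge1-\eta$. Since $E^m$ belongs to a schedule of length $mN$, it also gives

$$
\mu(E^m)\ge1-m\eta,\qquad m\ge0 .
$$

For the second inequality in (4.10) we may assume $\eta<1/2$ and $\rho(E)<1$. Put $r=1-2\eta$ and $X=(I-rE)^{-1}=\sum_{m\geq0} r^mE^m$. Then

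$$
\mu(X)\ge\frac1{1-r}-\frac{r\eta}{(1-r)^2}\ge\frac1{4\eta}.
$$

For any $x$, the vector $y=Xx$ satisfies $a(Xx,x)=a(y,y-rEy)\ge0$, because $\|E\|_A\le1$. Compute the trace of $X$ in an $A$-orthonormal basis that extends the basis $z_j/\sqrt\lambda$ of $Z$. The additional terms are nonnegative, and so

$$
\operatorname{tr}X\ge d\,\mu(X)\ge\frac n{12\eta}.
$$

Every eigenvalue of $X$ has modulus at most $(1-\rho(E))^{-1}$. Hence $\operatorname{tr}X\le n/(1-\rho(E))$, and $1-\rho(E)\le12\eta$.

The last assertion follows from $\lambda\le7/(2\kappa)$ and $\ell+1\le\log_2(2\kappa)$. $\square$

*Remark.* The theorem includes stationary SOR in every ordering, symmetric SOR, multicolor SOR, parameters that depend on the unknown and on the sweep, and every realization of a random schedule. Since the bound is on the spectral radius, periodic repetition of a schedule does not escape it asymptotically.

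## 5. Acceleration without assumption (A)

In this section $A$ is an arbitrary SPD matrix, scaled to have unit diagonal. Two distinct indices $i,j$ are *neighbors* if $A_{ij}\ne0$.

The construction uses the residuals of one color class as temporary storage. The other unknowns are moved by an invertible iteration, a linear combination of their residuals is accumulated, and the iteration is then run backwards. Computing in occupied registers and undoing the computation is an idea used by Ben-Or and Cleve [3]. Limits are used to simplify short matrix products in a similar spirit by Bringmann, Ikenmeyer and Zuiddam [4].

**5.1. Elementary operations.** Say that a matrix has *cost* at most $N$ if it is a limit of products of at most $N$ point relaxations with real parameters. Costs are subadditive under multiplication, and a limit of matrices of cost at most $N$ has cost at most $N$.

Let $S$ be a set of indices that contains no pair of neighbors, and let $\bar S$ be its complement. The vectors $\delta_i$, $i\in S$, are $A$-orthonormal. For $j\in\bar S$, let $\nu_j$ be the number of neighbors of $j$ in $S$, and put

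$$
\psi_j=\sum_{i\in S}A_{ij}\delta_i,\qquad\phi_j=\delta_j-\psi_j,\qquad U_j=\operatorname{span}\{\phi_j,\psi_j\}.
$$

Then $\phi_j\ne0$, and $a(\phi_j,\delta_i)=0$ for all $i\in S$.

**Lemma 5.1.** *Every invertible operator that maps $U_j$ to itself and is the identity on its $A$-orthogonal complement has cost at most $8\nu_j+5$.*

*Proof.* If $\nu_j=0$, the operator is a single relaxation at $j$. Otherwise $\psi_j,\phi_j$ is an $A$-orthogonal basis of $U_j$. For $t>0$ let

$$
D_t=\prod_{i\in S,\ A_{ij}\ne0}\big(I-(1-t)P_i\big).
$$

This operator is self-adjoint with respect to $a$, and

$$
D_t^{-1}=D_{1/t},\qquad D_t\phi_j=\phi_j,\qquad D_t\psi_j=t\psi_j .
$$

Since $P_j=\delta_j\,a(\delta_j,\cdot)$, for every real $s$ we have

$$
D_t\Big(I+\frac stP_j\Big)D_{1/t}=I+\frac st\,(\phi_j+t\psi_j)\,a(\phi_j+t^{-1}\psi_j,\cdot)\ \longrightarrow\ I+s\,\psi_j\,a(\phi_j,\cdot)
$$

as $t\to\infty$. Interchanging $D_t$ and $D_{1/t}$ gives the limit $I+s\,\phi_j\,a(\psi_j,\cdot)$. Thus all upper and lower shears of $U_j$ have cost at most $2\nu_j+1$.

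A real $2\times2$ matrix of determinant one is a product of at most four shears. Indeed, if its lower left entry $\gamma$ is nonzero, then

$$
\begin{pmatrix}\alpha&\beta\\ \gamma&\theta\end{pmatrix}
=\begin{pmatrix}1&\frac{\alpha-1}\gamma\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\ \gamma&1\end{pmatrix}
\begin{pmatrix}1&\frac{\theta-1}\gamma\\0&1\end{pmatrix},
$$

and otherwise one further shear makes that entry nonzero. Finally, $I-\omega P_j$ acts only on $U_j$ and has determinant $1-\omega$. One relaxation therefore adjusts the determinant, and the total cost is at most $4(2\nu_j+1)+1$. $\square$

**5.2. Main result.**

**Theorem 5.2.** *Let $A$ be an SPD matrix of order $n$ with at most $\Delta\geq1$ off-diagonal nonzero entries per row and with scaled condition number $\kappa$. For every $\varepsilon\in(0,1/2]$ there is a schedule of point relaxations, depending only on $A$ and $\varepsilon$, with all $\omega_k>0$, such that*

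$$
\|E\|_A\le\varepsilon\qquad\text{and}\qquad N\le C\,\Delta\,n\sqrt\kappa\,\log\frac{\Delta\kappa}\varepsilon .
$$

*Proof.* Diagonal scaling changes neither the method nor $\|E\|_A$, so we keep the unit diagonal. If $\kappa=1$, then $A=I$ and one sweep suffices. Assume $\kappa>1$.

By greedy coloring, partition the indices into $J\le\Delta+1$ classes, none containing a pair of neighbors. Let $p$ be the Chebyshev polynomial of degree $m$ for the interval $[\lambda_{\min}(A),\lambda_{\max}(A)]$, normalized by $p(0)=1$. On this interval $|p|\le2e^{-2m/\sqrt\kappa}$. We take

$$
m=\Big\lceil\frac{\sqrt\kappa}2\log\frac{8J\kappa}\varepsilon\Big\rceil,\qquad\text{so that}\qquad|p|\le\zeta:=\frac\varepsilon{4J\kappa}. \tag{5.1}
$$

Write $1-p(z)=zq(z)$, where $q$ has degree $m-1$.

Fix one class $S$. Represent an error vector $e$ by the pair

$$
x=e_{\bar S},\qquad y=(Ae)_S=e_S+A_{S\bar S}\,x .
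$$

Equivalently, $e=\sum_{j\in\bar S}x_j\phi_j+\sum_{i\in S}y_i\delta_i$. Then $a(\phi_j,e)=(\Sigma x)_j$, where

$$
\Sigma=A_{\bar S\bar S}-A_{\bar SS}A_{S\bar S}
$$

is the Schur complement. Since $\Sigma^{-1}=(A^{-1})_{\bar S\bar S}$, the spectrum of $\Sigma$ lies in $[\lambda_{\min}(A),\lambda_{\max}(A)]$. We use three operations.

(a) Relaxing each $i\in S$ with $\omega=1$ gives $(x,y)\mapsto(x,0)$.

(b) Applying $I+s\,\psi_j\,a(\phi_j,\cdot)$ for every $j\in\bar S$ gives

$$
(x,y)\mapsto(x,\ y+sA_{S\bar S}\Sigma x).
$$

(c) For $h>0$, the invertible operator $I+h\,\phi_j\,a(\phi_j,\cdot)$ adds $h(\Sigma x)_j$ to $x_j$ and leaves $y$ unchanged. Applying it for every $j\in\bar S$, in a fixed order, gives

$$
(x,y)\mapsto(g_hx,\ y),\qquad g_h=I+h\Sigma+O(h^2).
$$

Operation (a) has cost at most $|S|$. By Lemma 5.1, each of (b), (c) and the inverse of (c) has cost at most

$$
\sum_{j\in\bar S}(8\nu_j+5)\le8\Delta|S|+5n .
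$$

Define numbers $c_k=c_k(h)$ by the polynomial identity

$$
\sum_{k=0}^{m-1}c_kz^k=q\Big(\frac{z-1}h\Big).
$$

Perform (a). Then, for $k=0,\dots,m-1$, perform (b) with $s=c_k$, followed by (c). Finally, perform the inverse of (c) $m$ times. The result is

$$
(x,y)\mapsto\Big(x,\ A_{S\bar S}\,\Sigma\sum_{k=0}^{m-1}c_kg_h^k\,x\Big)=\Big(x,\ A_{S\bar S}\,\Sigma\,q\Big(\frac{g_h-I}h\Big)x\Big).
$$

As $h\to0$, the second component tends to $A_{S\bar S}(I-p(\Sigma))x$. In the original coordinates, the limit operator $F_S$ is given by

$$
(F_Se)_{\bar S}=e_{\bar S},\qquad(F_Se)_S=-A_{S\bar S}\,p(\Sigma)\,e_{\bar S}. \tag{5.2}
$$

Its cost is at most $|S|+3m(8\Delta|S|+5n)$.

Let $\Pi_S$ be the coordinate projection that sets $e_S$ to zero. Since $\Sigma$ is positive definite and $\lambda_{\min}(A)\le1$,

$$
\|A_{S\bar S}\|_2^2\le\lambda_{\max}(A)\le\kappa .
$$

Hence (5.1) and (5.2) give $\|F_S-\Pi_S\|_2\le\sqrt\kappa\,\zeta$.

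Let $F$ be the product of the $F_S$ over all $J$ classes. The product of the $\Pi_S$ is zero, each has spectral norm at most one, and $J\sqrt\kappa\,\zeta\le1$. Therefore

$$
\|F\|_A\le\sqrt\kappa\,\|F\|_2\le\sqrt\kappa\,\big((1+\sqrt\kappa\,\zeta)^J-1\big)\le2J\kappa\zeta=\frac\varepsilon2 .
$$

The cost of $F$ is at most

$$
n+3m(8\Delta+5J)n\le55\,m\Delta n .
$$

By the definition of cost, some product $E$ of at most $55m\Delta n$ point relaxations satisfies $\|E-F\|_A\le\varepsilon/2$, and hence $\|E\|_A\le\varepsilon$.

To make the parameters positive, omit the steps with $\omega=0$, and replace each step with $\omega<0$ by two steps, using

$$
I-\omega P_i=(I-2P_i)\big(I-(2-\omega)P_i\big).
$$

This at most doubles $N$. The bound on $N$ now follows from (5.1). $\square$

*Remark.* The schedule is specified by the formulas above once $h$ is taken sufficiently small and then $t$ sufficiently large. The coefficients $c_k(h)$ are unbounded as $h\to0$. This is why the theorem is a statement about exact arithmetic.

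## 6. Some applications

**6.1. The worst-case cost of relaxation.** For a set $\Omega\subset\mathbb R$ and an SPD matrix $A$, consider the least value of $N/n$ for which a schedule with parameters in $\Omega$ achieves $\|E\|_A\le1/2$. Let $\mathcal W_\Omega(\kappa)$ be the supremum of this value over all SPD matrices, of any order, with at most five nonzero entries per row and scaled condition number at most $\kappa$.

**Corollary 6.1.** *For $\kappa\ge7$,*

$$
\frac{c\,\kappa}{\log^2\kappa}\le\mathcal W_{[0,2]}(\kappa)\le\mathcal W_{\{1\}}(\kappa)\le C\kappa,
\qquad\qquad
\mathcal W_{(0,\infty)}(\kappa)\le C\sqrt\kappa\,\log\kappa .
$$

*Proof.* Use Theorem 4.5, Lemma 2.2 and Theorem 5.2, with $\Delta=4$. $\square$

Thus, in the worst case, the freedom to choose parameters in $[0,2]$ saves at most a factor $C\log^2\kappa$, while larger parameters save a factor of at least $c\sqrt\kappa/\log^3\kappa$. I do not know whether the factor $\log^2\kappa$ can be removed, or whether Theorem 5.2 holds with parameters of polynomial size.

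**6.2. The Kaczmarz method.** With $B$ and $\lambda$ as in §4.1, let

$$
L=\big(B^T/\sqrt2\quad\sqrt\lambda\,I\big).
$$

Each row of $L$ has three nonzero entries, and $LL^T=A$. The map $e\mapsto L^Te$ is an isometry from $(\mathbb R^n,\|\cdot\|_A)$ onto the row space of $L$. It carries $I-\omega P_i$ to the error operator of the relaxed Kaczmarz step for the $i$th equation of $Lx=f$.

Theorem 4.5 therefore applies on the row space. For every row order and all relaxation parameters in $[0,2]$, chosen independently of $f$ and of the iterates, at least $cn\kappa/\log^2\kappa$ row actions are needed to halve every initial distance to the solution set. Here $\kappa$ is the squared ratio of the extreme nonzero singular values of $L$.

**6.3. Overrelaxed Gaussian sampling.** Adler's method [1] samples the Gaussian distribution with covariance $A^{-1}$ by the updates

$$
X_k=(I-\omega_kP_{i_k})X_{k-1}+\Big(\frac{\omega_k(2-\omega_k)}{A_{i_ki_k}}\Big)^{1/2}\xi_k\,\delta_{i_k},
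$$

where the $\xi_k$ are independent standard normal variables. Assumption $(\mathbf A)$ is forced here, because the variance of the added noise must be nonnegative.

Take the matrix (4.1) and any fixed schedule, and let $X_0$ have the target distribution and be independent of the noise. For a unit vector $z\in Z$, the variables $z^TX_0$ and $z^TX_N$ have variance $1/\lambda$ and covariance $z^TEA^{-1}z=z^TEz/\lambda$. Their correlation is therefore $z^TEz$. By (4.10), the average of these correlations over an orthonormal basis of $Z$ is at least

$$
1-C\,\frac{\log^2\kappa}\kappa\,\frac Nn .
$$

For this distribution, every scan order and every choice of overrelaxation parameters made independently of the state thus needs at least $c\kappa/\log^2\kappa$ updates per variable to bring the autocorrelations of all linear observables below $1/2$.

## References

1. S. L. Adler, *Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions*, Phys. Rev. D **23** (1981), 2901–2904.
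2. J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule*, J. ACM **72** (2025).
3. M. Ben-Or and R. Cleve, *Computing algebraic formulas using a constant number of registers*, SIAM J. Comput. **21** (1992), 54–58.
4. K. Bringmann, C. Ikenmeyer, and J. Zuiddam, *On algebraic branching programs of small width*, J. ACM **65** (2018), Art. 32.
5. P. Erdős and H. Sachs, *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl*, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe **12** (1963), 251–257.
6. M. Fält and P. Giselsson, *Optimal convergence rates for generalized alternating projections*, Proc. 56th IEEE Conference on Decision and Control, 2017, pp. 2268–2274.
7. G. H. Golub and R. S. Varga, *Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods*, Numer. Math. **3** (1961), 147–168.
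8. M. Griebel and P. Oswald, *Greedy and randomized versions of the multiplicative Schwarz method*, Linear Algebra Appl. **437** (2012), 1596–1610.
9. U. Haagerup, *An example of a non nuclear $C^*$-algebra, which has the metric approximation property*, Invent. Math. **50** (1979), 279–293.
10. W. Kahan, *Gauss–Seidel methods of solving large systems of linear equations*, Ph.D. thesis, University of Toronto, 1958.
11. S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math. **34** (1970), 43–68.
12. Y.-J. Lee, J. Wu, J. Xu, and L. Zikatanov, *Robust subspace correction methods for nearly singular systems*, Math. Models Methods Appl. Sci. **17** (2007), 1937–1963.
13. Y. T. Lee and A. Sidford, *Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems*, Proc. 54th IEEE Symposium on Foundations of Computer Science, 2013, pp. 147–156.
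14. P. Oswald, *On the convergence rate of SOR: a worst case estimate*, Computing **52** (1994), 245–255.
15. P. Oswald and W. Zhou, *Random reordering in SOR-type methods*, Numer. Math. **135** (2017), 1207–1220.
16. T. Pytlik and R. Szwarc, *An analytic family of uniformly bounded representations of free groups*, Acta Math. **157** (1986), 287–309.
17. R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, Math. Program. **185** (2021), 487–520.
18. R. S. Varga, *Matrix iterative analysis*, second ed., Springer-Verlag, Berlin, 2000.
19. J. Xu and L. Zikatanov, *The method of alternating projections and the method of subspace corrections in Hilbert space*, J. Amer. Math. Soc. **15** (2002), 573–597.
20. D. Young, *On Richardson's method for solving linear systems with positive definite matrices*, J. Math. and Phys. **32** (1953), 243–255.
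21. D. Young, *Iterative methods for solving partial difference equations of elliptic type*, Trans. Amer. Math. Soc. **76** (1954), 92–111.
22. R. Yu and J. Diakonikolas, *Tight convergence bounds for the classical Kaczmarz method*, Preprint, 2026, arXiv:2609.32034.
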